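# Divergence Scaling of Fixed-Rate Distribution Matching with Bounded Latency and Error Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution matcher turns uniform bits, invertibly, into symbols that imitate a memoryless source. Block matchers offer a fixed rate, bounded latency and bounded error propagation, at a divergence of about $\frac12\log_2 n$ per block of length $n$. We determine what these three properties cost when no block structure is assumed. Let the target be a non-uniform distribution on a finite alphabet, with entropy $H$ and varentropy $V>0$. Let every input bit be recovered without error, $d$ symbols after its arrival, from the latest $w$ symbols. As $\min(d,w)\to\infty$, the least divergence per symbol of a deterministic, possibly time-varying matcher is asymptotic to
$$\frac{\pi^2V\log_2 e}{2H^2\min(d,w)^2}+\frac{\log_2(d+w)}{2(d+w)}.$$
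The logarithm is thus the price of bounding latency and error propagation together. We also determine the effect of private randomness of rate $o(1/\min(d,w,\sqrt{d+w}))$, and show that the logarithmic term persists under small bit error rates.

## I. Introduction

A distribution matcher (DM) encodes data so that it resembles the output of a discrete memoryless source, and a dematcher undoes the encoding. DMs are used for probabilistic shaping, where the divergence per symbol from the target controls the gap to capacity [1].

Variable-length DMs have very small divergence, but their rate fluctuates, they need large buffers, and one wrong symbol can corrupt all later data [2]. This motivated block DMs such as the constant composition DM [3]. Schulte and Geiger [4] proved that the best binary one-to-one block DM of length $n$ has divergence $\frac12\log_2 n+O(1)$, and they asked how divergence trades off against randomness at the matcher. Their scaling law was extended to finite alphabets [5] and to some targets with memory [6]. In [7], randomness of vanishing rate was shown to suffice for vanishing divergence.

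Blocks are only one way to avoid the drawbacks of variable length. Trellis shaping [8], syndrome-trellis codes [9], and finite-state encoders with sliding-block decoders [10], [11] also have a fixed rate and limited error propagation. They have no block boundaries at which a loss of $\frac12\log_2 n$ would obviously be paid. The results above therefore leave open whether the logarithm is fundamental or an artifact of blocks.

We answer this question for non-uniform memoryless targets on finite alphabets. We consider all fixed-rate, zero-error DMs with latency $d$ whose dematcher reads a sliding window of $w$ symbols. Theorem 1 gives their least divergence per symbol, with exact leading constants, as $\min(d,w)\to\infty$. For deterministic DMs it says the following.

- If $d$ and $w$ are comparable, the loss is that of a block of length $d+w$. No use of memory removes the logarithm.
- If one parameter is large enough, the loss falls as the inverse square of the other, which is far below the block law.
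- Latency and error propagation are interchangeable to leading order.

The theorem also covers small amounts of private randomness. Its proof answers the question of [4] to leading order for block DMs with $o(\sqrt n)$ bits of randomness (Corollary 1). Theorem 2 is a non-asymptotic form of the logarithmic bound that allows dematching errors. Our constructions are time-varying and use random coding, and we make no claim about their complexity.

Several ingredients have precedents. The construction in Section IV joins the interval algorithm [12], used for matching in [13], to a nonlinear version of the syndrome formers of [8], [9]. We analyze the latter by the collision method of the leftover hash lemma [14]. Inverse-square laws are known in buffer control [15], [16], and our constant is the small-deviation constant of a random walk [17], which also appears in [18]. The closest precedent for Section V is in ergodic theory, where the information function obstructs short codings between Bernoulli shifts [19], [20]. Those results concern exact simulation at equal entropy. We need a sharp bound on the divergence of approximate simulation.

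## II. Preliminaries

Logarithms are to base 2, and $\log^+x=\max(\log x,0)$. We write $a^t=(a_1,\dots,a_t)$, and $a_I$ for the substring indexed by an integer interval $I$ such as $(t,t']$. Entropy and informational divergence are denoted by $\mathbb H$ and $\mathbb D$.

The target $P$ is a fixed, non-uniform distribution with full support on a finite alphabet $\mathcal A$. For a string $a$, let $P(a)$ be its iid probability and let $\iota(a)=-\log P(a)$. Let $H$ and $V>0$ be the mean and variance of $\iota$ for one letter drawn from $P$. Put
$$S_t=\iota(a^t)-tH,\qquad \delta=\log|\mathcal A|-H>0,\qquad \lambda=\frac{\pi^2V\log e}{2H^2}.$$
At most $2^x$ strings of a given length satisfy $\iota(a)\le x$. For every random string $A^n$,
$$\mathbb D(P_{A^n}\|P^n)=\mathbb E\,\iota(A^n)-\mathbb H(A^n).\tag{1}$$
Constants may depend on $P$ and on parameters declared fixed.

**Lemma 1 (Log-likelihood ratios).** If $X\sim\mu$, then $\mathbb E|\log(\mu(X)/\nu(X))|\le\mathbb D(\mu\|\nu)+2$.

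*Proof.* The negative part has mean at most $\max_x x\log(1/x)<1$. ∎

By averaging, the lemma also holds for conditional distributions.

**Lemma 2 (Short intervals).** There are constants $r_0\ge1$ and $c_1,C_1>0$ with the following property. Let $I$ be a real interval of length $r\ge1$. Under $P$, we have $\Pr(S_\ell\in I)\le C_1r/\sqrt\ell$. If $r\ge r_0$ and $I\subseteq[-2\sqrt\ell,2\sqrt\ell]$, then $\Pr(S_\ell\in I)\ge c_1r/\sqrt\ell$. Moreover, for all real $x$ and $b\ge1$,
$$\mathbb E\,2^{-|S_\ell-x|/b}\le 4C_1b/\sqrt\ell.\tag{2}$$

*Proof.* The first two claims follow from the Berry–Esseen theorem. For (2), sum the first over intervals of length $b$. ∎

We use Donsker's theorem together with two consequences of the sine series for absorbed Brownian motion [21, Sec. X.5]. Let $\mathsf W$ be a Brownian motion of variance $V$ per unit time. For fixed $z>0$ and $0<\alpha<1$, as $T\to\infty$,
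$$\Pr\Big(\max_{[0,T]}\mathsf W-\min_{[0,T]}\mathsf W\le z\Big)=e^{-(1+o(1))\pi^2VT/(2z^2)},\tag{3}$$
$$\inf_{|x|\le\alpha}\Pr\Big(\max_{[0,T]}|x+\mathsf W|<1,\ |x+\mathsf W_T|<\alpha\Big)=e^{-(1+o(1))\pi^2VT/8}.\tag{4}$$
The next lemma adds an endpoint constraint to the classical estimate of [17].

**Lemma 3 (Walks in a strip).** For every $\varepsilon>0$ there are $y_0$ and $C_\varepsilon$ such that, for $n\ge y\ge y_0$, $r\ge r_0$ and $0\le x\le y^{1/3}$,
$$-\log P^n\Big(\max_{t\le n}|S_t|\le y,\ x\le S_n\le x+r\Big)\le(1+\varepsilon)\frac{\lambda H^2n}{4y^2}+\log^+\frac{\sqrt n}{r}+C_\varepsilon.\tag{5}$$

*Proof.* Fix a small $\alpha<1/4$. Put $\ell=\min(n,\lceil\alpha^2y^2\rceil)$ and $r'=\min(r,\sqrt\ell/2)$. For large $y$ we have $x\le\sqrt\ell/2$ and $\sqrt\ell\le y/2$.

Suppose the last $\ell$ steps start in $[-\sqrt\ell,\sqrt\ell]$. By Lemma 2 they end in $[x,x+r']$ with probability at least $c_1r'/\sqrt\ell$. If they also leave $[-y,y]$, then one half of these steps moves more than $y/4$ from its starting point, and the sum of the other half falls in a prescribed interval of length $r'$. By Kolmogorov's inequality, independence and Lemma 2, this has probability $O(\alpha^2r'/\sqrt\ell)$. For small $\alpha$, the last $\ell$ steps therefore succeed with probability at least $\frac{c_1}{2}\min(r/\sqrt n,1/2)$.

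It remains to keep the first $n-\ell$ steps in the strip and end them in $[-\alpha y,\alpha y]$. Split them into one piece shorter than $M=\lceil Ty^2\rceil$, followed by at most $n/M$ pieces of length $M$. For fixed $T$ and large $y$, Donsker's theorem shows that the first piece stays in $[-\alpha y,\alpha y]$ with probability bounded away from zero. Choose $T$ large. By (4) and Donsker's theorem, each later piece, started anywhere in this interval, stays in the strip and ends in the interval with probability at least $e^{-(1+\varepsilon)\pi^2VT/8}$. Multiplying these bounds gives (5). ∎

## III. Fixed-Rate Distribution Matching

At time $t=1,2,\dots$, a DM of rate $R$ receives a *packet* $B_t$ of $\lfloor tR\rfloor-\lfloor(t-1)R\rfloor$ independent fair bits and emits a symbol $A_t\in\mathcal A$. It is causal: the packets after time $t$ are independent of $(A^t,B^t)$. It is *deterministic* if $A^t$ is a function of $B^t$.

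The DM has *latency* $d\ge1$ and *window* $w\ge1$ if its dematcher has the form
$$\hat B_t=g_t\big(A_{(t+d-w,\,t+d]}\big).\tag{6}$$
Here the functions $g_t$ are defined on all strings, and symbols with non-positive index are omitted. One wrong symbol thus affects at most $w$ consecutive packets. The DM is *zero-error* if $\hat B_t=B_t$ almost surely for every $t$. We may always increase $w$, and we may increase $d$ by delaying the output. Every block DM of length $n$ fits this model with $d=w=2n$.

Let $D_N=\mathbb D(P_{A^N}\|P^N)$. The divergence per symbol, the randomness rate and the error entropy are
$$\Delta=\limsup_{N\to\infty}\frac{D_N}N,\qquad \rho=\limsup_{N\to\infty}\frac{\mathbb H(A^N|B^N)}N,\qquad \eta=\limsup_{N\to\infty}\frac1N\sum_{t\le N}\mathbb H(B_t\oplus\hat B_t).$$
If the bit error rate is at most $\beta\le1/2$, then $\eta$ is at most $R$ times the binary entropy of $\beta$.

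The quantity $\Delta$ has a direct meaning in shaping. Suppose $P(a)\propto2^{-\nu a^2}$. By (1), a deterministic zero-error DM of rate $H$ spends $\Delta/\nu$ more energy per symbol than the target.

Let $\Delta^*(d,w,\rho)$ be the infimum of $\Delta$ over all rates and all zero-error DMs with latency $d$, window $w$ and randomness rate at most $\rho$. Throughout,
$$m=\min(d,w),\qquad s=d+w.$$

**Theorem 1.** Along every sequence of parameters with $m\to\infty$ and $\rho\min(m,\sqrt s)\to0$,
$$\Delta^*(d,w,\rho)=(1+o(1))\left(\frac{\lambda}{m^2}+\frac1s\log^+\frac{\sqrt s}{1+\rho s}\right).\tag{7}$$
This is attained at rate $R=H$, and by deterministic DMs if $\rho=0$.

**Theorem 2.** There is a constant $C$, depending only on $P$, such that every DM with latency $d$ and window $w$, zero-error or not, satisfies
$$s\Delta\ge\log\frac{\sqrt s}{1+(\rho+\eta)s}-\frac32\log\log s-C.$$

For $\rho=0$ and $m\ge\sqrt s$, (7) equals $(1+o(1))(\log s)/(2s)$. In the same range of $m$, randomness of rate $s^{-\theta}$ with $\frac12<\theta\le1$ lowers the pre-log factor from $\frac12$ to $\theta-\frac12$.

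For $\rho=0$, the value $\lambda/m^2$ is reached exactly when $s/(m^2\log m)\to\infty$. By Theorem 2, a deterministic zero-error DM with window $w$ can have $\Delta=O(w^{-2})$ only if its latency is $\Omega(w^2\log w)$. This applies, for example, to a trellis shaper whose syndrome former spans $w$ symbols.

For the proofs we write
$$F_1=\frac{\lambda s}{m^2},\qquad F_2=\log^+\frac{\sqrt s}{1+\rho s},\qquad F=F_1+F_2.$$
Then (7) reads $s\Delta^*\sim F$. Under the hypotheses of Theorem 1 we have $F\to\infty$. Indeed, along a subsequence on which $F_1$ is bounded we have $\rho\sqrt s\to0$, so $F_2\to\infty$.

## IV. Matcher Construction

We use blocks of length close to $d+w$, or shorter ones if $F_2$ is negligible. Early in a block, the dematcher can see back to the beginning of the block. There we use arithmetic coding, which needs long memory but little look-ahead. Late in a block, the matcher can see ahead to its end. There we use hashing, which needs long look-ahead but little memory. We first allow rare errors and then remove them.

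A *block code* maps $n$ packets to $n$ symbols. The first $t$ packets contain $\kappa(t)$ bits, where $|\kappa(t)-tH|\le1$, and we put $k=\kappa(n)$. The code has *look-ahead* $p_1$ if symbol $t$ is produced from the first $t+p_1$ packets and private randomness. It has *memory* $p_2$ and *anticipation* $p_3$ if packet $\tau$ is estimated from the symbols of the block with index in $(\tau-p_2,\tau+p_3]$.

**Lemma 4 (Block codes with local dematching).** Fix $\varepsilon>0$ and let $n$ be large. Let $\rho\ge0$, and let $h,n_1$ be integers with $\sqrt n/(3\log n)\le h\le n^{0.7}$ and $0\le n_1\le n-h$. There is a block code with look-ahead $n-n_1$, memory $n_1+h$, anticipation $h+1$, block error probability at most $n^{-2}$, and
$$\mathbb D(P_{A^n}\|P^n)\le(1+\varepsilon)\left(\frac{\lambda n}{4h^2}+\log^+\frac{\sqrt n}{1+\rho n}\right)+O(1).\tag{8}$$
If $\rho n<\log^3n$, the code is deterministic. Otherwise $\mathbb H(A^n|B^n)\le\rho n-1$.

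*Proof.* We call the two cases deterministic and randomized.

*Step 1: Auxiliary distributions.* Put
$$\gamma=\log^3n,\qquad y=hH-\gamma,\qquad c=\lceil(4/\delta)\log n\rceil,\qquad n_0=n-1-c.$$
Let $r=r_0$ in the deterministic case and $r=\rho n/2$ in the randomized case. Let $D_0$ be the right side of (5) for the parameters $\varepsilon/2,n_0,y,r$. Then $D_0=O(\log^2n)$. Let $x=D_0+\sqrt{\log n}$ in the deterministic case and $x=D_0+4\log n$ in the randomized case.

Let $Q_0$ be $P^{n_0}$ conditioned on the event in (5). We extend it to length $n-1$ by appending an independent string of length $c$. For $Q_1$, this string has law $P^c$ conditioned on $0\le S_c\le\sqrt c$, an event of probability bounded away from zero. For $Q_2$, it is uniform. Pointwise,
$$Q_0\le2^{D_0}P^{n_0},\qquad Q_1\le2^{D_0+O(1)}P^{n-1},\qquad Q_2\le2^{D_0+O(c)}P^{n-1}.\tag{9}$$
On the supports of $Q_1$ and $Q_2$,
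$$\max_t|S_t|\le y+O(c),\qquad S_{n-1}\ge-O(c).\tag{10}$$
Since $S_{n_0}\ge x$ there, we also have
$$2^k\max Q_1=O(2^{D_0-x}),\qquad 2^k\max Q_2=O(2^{-\delta c})=O(n^{-4}).\tag{11}$$

*Step 2: The first $n_1$ symbols.* As in arithmetic coding, assign nested half-open subintervals of $[0,1)$, of length $Q_0(a^t)$, to the prefixes $a^t$. Read the input bits as $\xi=0.b_1b_2\ldots$, continued by fictitious fair bits after $b_k$. Let $u$ be the prefix of length $n_1$ whose interval contains $\xi$. Its law is the corresponding marginal of $Q_0$. Consider three bad events.

1. For some $t\le n_1$, the dyadic interval of length $2^{-\kappa(t+h)}$ containing $\xi$ is not inside the interval of $u^t$.
2. For some $1\le\tau\le n_1-h$, the interval of $u^{\tau+h}$ is not inside a dyadic interval of length $2^{-\kappa(\tau)}$.
3. $Q_0(u)<2^{-\kappa(n_1+h)}$.

At most $2^{tH+y}$ prefixes of length $t$ have positive probability, and each has probability at most $2^{D_0-tH+y}$. Counting endpoints, event 1 has probability at most $2^{tH+y-\kappa(t+h)}\le2^{1-\gamma}$ for each $t$. Event 2 has probability at most $2^{\kappa(\tau)+D_0-(\tau+h)H+y}\le2^{1+D_0-\gamma}$ for each $\tau$. Event 3 has probability at most $2^{1-\gamma}$. Together they have probability at most $2^{-\gamma/2}$.

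Call $u$ *regular* if event 3 fails. Put $j=\lfloor-\log Q_0(u)\rfloor$, so that
$$2^{-j-1}<Q_0(u)\le2^{-j}.\tag{12}$$
For regular $u$ we have $j\le\kappa(n_1+h)$. If $n_1\ge h$, we also have $j\ge n_1H-y-D_0-1\ge\kappa(n_1-h)$.

By (12), $u$ leaves at most two possibilities for $b^j$, and one *side symbol* will say which is correct. It remains to convey $b'=(b_{j+1},\dots,b_k)$. Again by (12),
$$\Pr(u,b')\le2^{1-k}\le4\,Q_0(u)\,2^{-(k-j)}.\tag{13}$$

*Step 3: A sliding hash.* Write strings of length $n-1$ as $a=(u,v)$, with $v$ indexed by $(n_1,n-1]$. If bit $i$ belongs to packet $\tau$, put
$$W_i=(\tau-h,\tau+h]\cap(n_1,n-1].$$
For $i>j$ we have $\tau>n_1-h$, so $W_i$ is nonempty. Choose independent, uniformly random functions $\varphi_i:\mathcal A^{W_i}\to\{0,1\}$. The *hash* of $v$ is $(\varphi_i(v_{W_i}))_{j<i\le k}$.

Let $Q\in\{Q_1,Q_2\}$. Let $\nu_u$ be the law of the hash under $Q(\cdot|u)$, and put $\chi_u=2^{k-j}\sum_{b'}\nu_u(b')^2-1$. We claim that
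$$\mathbb E_\varphi\sum_{u\text{ regular}}Q_0(u)\chi_u\le2^{k+1}\max Q+2^{-\gamma/2}.\tag{14}$$

Let $Z(v,v')$ count the $i>j$ for which $v$ and $v'$ agree on $W_i$. The two hashes coincide with probability $2^{Z(v,v')-(k-j)}$. Hence
$$\mathbb E_\varphi\chi_u=\sum_{v,v'}Q(v|u)Q(v'|u)\big(2^{Z(v,v')}-1\big).$$
By (12), the terms with $v=v'$ contribute at most $2^{k+1}\max Q$.

For the other terms, fix $(u,v)$ in the support of $Q$. For a proper subinterval $I=(t,t']$ of $(n_1,n-1]$, let $z(I)$ count the $i>j$ with $W_i\subseteq I$. If $z(I)>0$, then
$$2^{z(I)}P(v_I)\le\theta:=2^{-\gamma+O(\log^2n)}.\tag{15}$$
To see this, use (10) and $y=hH-\gamma$ in three cases.

- If $I$ touches neither end, then $z(I)\le(|I|-2h)H+O(1)$ and $\iota(v_I)\ge|I|H-2y-O(c)$.
- If $t'=n-1$, then $z(I)\le(|I|-h)H+O(1)$ and $\iota(v_I)\ge|I|H-y-O(c)$.
- If $t=n_1$, then $z(I)\le\kappa(t'-h)-j$, and $2^{-j}\le2^{1+D_0}P(u)$ by (9) and (12). So the left side of (15) is at most $2^{\kappa(t'-h)+1+D_0}P(a^{t'})$, where $\iota(a^{t'})\ge t'H-y-O(c)$.

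For $v'\ne v$, the count $Z(v,v')$ is the sum of $z(I)$ over the maximal intervals on which the two strings agree. Take a union bound over the nonempty families $\mathcal I$ of disjoint proper intervals with $z(I)>0$. There are fewer than $n^2$ intervals, so (9) and (15) give
$$\sum_{v'\ne v}Q(v'|u)\big(2^{Z(v,v')}-1\big)\le\frac{2^{D_0+O(c)}P(u)}{Q_0(u)}\sum_{\mathcal I}\prod_{I\in\mathcal I}2^{z(I)}P(v_I)\le\frac{2^{D_0+O(c)}P(u)}{Q_0(u)}\big((1+\theta)^{n^2}-1\big).$$
Averaging over $v$ and $u$ proves (14).

Say that $Q$ *serves* $(u,b')$ if $\nu_u(b')\ge2^{-(k-j)-1}$. By Chebyshev's inequality, the fraction of $b'$ not served is at most $4\chi_u$. By (11), (13), (14) and Markov's inequality, we can fix the functions $\varphi_i$ so that both of the following hold outside the bad events. The distribution $Q_1$ fails to serve with probability $O(2^{D_0-x})$, and $Q_2$ fails to serve with probability $O(n^{-4})$.

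*Step 4: The code.* The matcher emits $u$, the side symbol, and a string $v$ with hash $b'$. In the deterministic case it takes the first such $v$ in the support of $Q_1(\cdot|u)$ if $Q_1$ serves. Otherwise it does the same with $Q_2$, if $Q_2$ serves. In the randomized case, if $Q_1$ serves, it draws $v$ from $Q_1(\cdot|u)$ conditioned on the hash being $b'$.

All remaining cases, and the bad events, count as failures. When the matcher cannot proceed, it completes the block with a fixed symbol. Failure has probability $O(n^{-4})$.

Outside event 1, symbol $t\le n_1$ is determined by the first $t+h$ packets. Later symbols use all packets. So the look-ahead is at most $n-n_1$. Unless there is a failure, packet $\tau$ is recovered as follows.

- If $\tau\le n_1-h$, the dematcher reads it from the interval of $u^{\tau+h}$.
- If $n_1-h<\tau\le n_1+h$, the dematcher sees $u$ and the side symbol. These give $j$ and $b^j$, and the hash gives the other bits of the packet.
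- If $\tau>n_1+h$, all bits of the packet have index above $j$. The hash gives them without knowledge of $j$.

The side symbol shifts $v$ by one position. Memory $n_1+h$ and anticipation $h+1$ therefore suffice.

*Step 5: Divergence and randomness.* By Fano's inequality, the mutual information between $A^n$ and $B^n$ is at least $nH-3$. A word built from $Q_1$ has $\iota\le nH+x+r+O(\sqrt c)$. For a word built from $Q_2$, this bound increases by $O(c)$, and $Q_2$ is used with probability $O(2^{-\sqrt{\log n}})$. Thus in both cases
$$\mathbb E\,\iota(A^n)\le nH+x+r+O(\sqrt{\log n}).\tag{16}$$

In the deterministic case, (1) and (16) bound the divergence by $D_0+O(\sqrt{\log n})$. This gives (8), since $y\sim hH$ and $\log(1+\rho n)=O(\log\log n)$.

In the randomized case, (13) shows that $(u,v)$ is emitted without failure with probability at most $8Q_1(u,v)$. By (9) and convexity, the divergence is at most $D_0+O(1)$, which gives (8). Finally, $\mathbb H(A^n)\le\mathbb E\,\iota(A^n)$. Hence (16) gives $\mathbb H(A^n|B^n)\le\rho n/2+O(\log^2n)\le\rho n-1$. ∎

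The matcher knows when the dematcher is about to err. It cannot simply announce this at the start of a block, because the announcement may lie outside the window. The next lemma uses local escape sequences instead.

**Lemma 5 (Removing errors).** There is a constant $C_0$ for which the following holds for large $n$. Let $f$ divide $n$, with $C_0\log n\le f\le n^{0.8}$. Cut an input of rate $H$ into blocks of $n$ packets. Suppose each block has a code with look-ahead $p_1$, memory $p_2$, anticipation $p_3\le n^{0.8}$, error probability at most $n^{-2}$, divergence at most $D$, and $\mathbb H(A^n|B^n)\le r$. Then there is a zero-error DM with
$$d=p_1+p_3+4f,\qquad w=p_2+p_3+4f,\qquad n\Delta\le D+1,\qquad n\rho\le r+1.$$
It is deterministic if the block codes are.

*Proof.* Run the block codes independently and call their output *nominal*. Group both input and output into *frames* of length $f$, and put $q=\lceil p_3/f\rceil$.

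For each block choose a *marker* of $\lceil4\log n\rceil$ symbols. By averaging over markers, we can make the probability that some nominal frame of the block starts with it at most $n^{-3}$. Call a block *bad* if this happens or if its nominal output is dematched wrongly.

An *escape frame* consists of the marker, followed by an encoding of up to $\lfloor f(H+\delta/2)\rfloor$ consecutive input bits and of their positions relative to the frame. The positions need $O(\log n)$ bits, so this fits if $C_0$ is large.

The dematcher outputs input frame $i$ after seeing output frame $i+q$. It takes each bit from an escape frame among frames $i,\dots,i+q$ if the bit occurs there. Otherwise it uses the block dematcher.

In *normal mode*, the matcher sends nominal frame $i$, provided that this frame does not start with the marker and that input frame $i-q$, if it exists, would then be dematched correctly. Otherwise it enters *escape mode*. It then sends escape frames that carry the input in order, beginning with input frame $\max(i-q,1)$. Each escape frame carries as many bits as fit, but none from a later input frame.

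An input frame has at most $fH+1$ bits. So in escape mode every bit is sent within $q$ frames of its own. The backlog also falls by at least $f\delta/4$ bits per frame until it is zero, which takes $O(p_3+f)<n$ symbols. At the next block boundary, the matcher returns to normal mode.

The dematcher is correct in both modes. Suppose escape mode is entered at frame $i$, and consider the block of input frame $i-q$. If this block contained an earlier escape frame, then that escape period would have run to the end of the block and would have carried all of input frame $i-q$. So a dematching error can only come from a nominal error. Thus escape mode is entered only if the current or the previous block is bad, and it ends by the end of the next block.

Each output block therefore differs from the nominal one with probability $O(n^{-2})$. By (1) and Fano's inequality, the divergence and the conditional entropy change by $O(1/n)$ per block.

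Rounding to frames adds at most $2f$ to each of $p_1,p_2,p_3$. Delaying the output by $p_1+2f$ symbols makes the matcher causal and gives the stated $d$ and $w$. ∎

*Proof of the upper bound in Theorem 1.* Put
$$s_0=\min(s,\lfloor m^2\log^2m\rfloor),\qquad f=\lceil C_0\log s_0\rceil,\qquad h=\lfloor\min(m/2-3f,\ s_0^{2/3})\rfloor.$$
Let $n$ be the largest multiple of $f$ not exceeding $s_0-3h-10f$, and let $n_1=\min(n-h,\ w-2h-1-4f)$. Then $n\sim s_0$, and Lemmas 4 and 5 apply for large $m$.

The resulting window is $n_1+2h+1+4f\le w$. The latency is $n-n_1+h+1+4f$. It is at most $m$ if $n_1=n-h$, and at most $s_0-w\le d$ otherwise. The randomness rate is at most $\rho$. By (8),
$$n\Delta\le(1+\varepsilon+o(1))\left(\frac{\lambda n}{m^2}+\log^+\frac{\sqrt n}{1+\rho n}\right)+O(1).$$
If $s_0=s$, the right side is $(1+\varepsilon+o(1))F$. If $s_0<s$, its first term has order $\log^2m$ and dominates the rest. In both cases $\Delta\le(1+\varepsilon+o(1))F/s$. Since $\varepsilon$ is arbitrary, the bound follows. ∎

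## V. Lower Bounds

Consider first a deterministic zero-error DM of small divergence. The difference $\lfloor tR\rfloor-\iota(A^t)$ follows the amount of input that has arrived but has not yet been sent. The key observation is that this backlog can be estimated from the $s$ symbols around time $t$, whatever the internal state of the matcher.

The self-information of the symbols between two such neighborhoods is then almost determined by the neighborhoods themselves. Under the target it would fluctuate like a random walk. Suppressing this fluctuation costs the logarithm.

Fix $\ell\ge1$ and put $L=s+\ell$. The *gaps* are the intervals $G_j=(jL+d,\,(j+1)L-w]$ for $j\ge1$, each of length $\ell$. Let $D_N^\circ$ be the divergence from the target of the symbols in $(0,N]$ outside the gaps, and let $\Delta^\circ=\limsup_{J\to\infty}D_{JL}^\circ/(JL)$.

**Lemma 6 (Cost of the gaps).** Every DM with latency $d$ and window $w$ satisfies
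$$L\Delta\ge L\Delta^\circ+\log^+\frac{\sqrt\ell}{8C_1b},\qquad\text{where } b=L(3\Delta+\rho+5\eta)+10.$$

*Proof.* Let $t$ be a positive multiple of $L$. By (6), $U_t=\hat B_{(t-d,t]}$ is a function of $A_{(t-w,t+d]}$. Let $\pi_t$ be the probability that this function keeps its value when $A_{(t,t+d]}$ is redrawn from $P^d$ and $A_{(t-w,t]}$ is kept. Then $\pi_t$ is a positive function of $A_{(t-w,t+d]}$, defined on all strings. Put
$$\Phi_t=\iota(A^t)-\lfloor tR\rfloor-\log\pi_t,\qquad Y_j=\Phi_{(j+1)L}-\Phi_{jL}.$$
The quantity $-\log\pi_t$ is our estimate of the backlog. By construction,
$$Y_j=\iota(A_{G_j})+\text{a function of the symbols outside the gaps}.\tag{17}$$

We next show that $Y_j$ is small on average under the law of the DM. Since $\hat B^{t-d}$ is a function of $A^t$, we have $\Phi_t=\Lambda_t+\Psi_t+\Gamma_t$ with
$$\Lambda_t=\log\frac{\Pr(A^t)}{P(A^t)},\qquad\Psi_t=\log\frac{\Pr(U_t|A^t)}{\pi_t},\qquad\Gamma_t=-\log\Pr(A^t,\hat B^t)-\lfloor tR\rfloor.$$
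Here $\Pr(\cdot)$ denotes the probability of the realized value. Let $t'=t+L$. Lemma 1 and, for $\Psi_t$, the data processing inequality give
$$\mathbb E|\Lambda_{t'}-\Lambda_t|\le D_{t'}-D_t+2,\qquad\mathbb E|\Psi_t|\le D_{t+d}-D_t+2.\tag{18}$$

Let $k'=\lfloor t'R\rfloor-\lfloor tR\rfloor$. Then $\Gamma_{t'}-\Gamma_t\ge-Z$, where
$$Z=k'+\log\Pr(\hat B_{(t,t']}\mid A^t,\hat B^t)$$
is a conditional log-likelihood ratio against the uniform distribution. Let $E=(B_\tau\oplus\hat B_\tau)_{t-d<\tau\le t'}$. The pair $(A^t,\hat B^t)$ is a function of $(A^t,B^t,E)$. By causality,
$$\mathbb H(\hat B_{(t,t']}|A^t,\hat B^t)\ge\mathbb H(B_{(t,t']}|A^t,B^t,E)\ge k'-\mathbb H(E).$$
Thus $\mathbb EZ\le\mathbb H(E)$, and Lemma 1 gives
$$\mathbb E|\Gamma_{t'}-\Gamma_t|\le\mathbb E(\Gamma_{t'}-\Gamma_t)+2\,\mathbb H(E)+4.\tag{19}$$

Sum (18) and (19) over $t=L,\dots,(J-2)L$. The means of $\Gamma$ telescope, and
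$$\mathbb E\Gamma_t\le\mathbb H(A^t|B^t)+\sum_{\tau\le t}\mathbb H(B_\tau\oplus\hat B_\tau).$$
Each $\Psi_t$ occurs at most twice, and each packet occurs in at most two of the vectors $E$. Therefore
$$\limsup_{J\to\infty}\frac1J\sum_{j=1}^{J-2}\mathbb E|Y_j|\le b.\tag{20}$$

Let $N=JL$ and condition on the symbols in $(0,N]$ outside the gaps. Under $P^N$, the variables $Y_1,\dots,Y_{J-2}$ are then independent by (17), and (2) applies to each. Use the variational inequality $\mathbb D(\mu\|\nu)\ge\mathbb E_\mu G-\log\mathbb E_\nu2^G$ with $G=-\sum_j|Y_j|/b$. By the chain rule,
$$D_N-D_N^\circ\ge(J-2)\log\frac{\sqrt\ell}{4C_1b}-\frac1b\sum_{j=1}^{J-2}\mathbb E|Y_j|.$$
Divide by $J$ and use (20). Since also $D_N\ge D_N^\circ$, the lemma follows. ∎

*Proof of Theorem 2.* Take $\ell=\lceil s/\log s\rceil$, so that $L\le2s$. If $L\Delta\ge\log s$, the claim is immediate. Otherwise $b\le13(1+(\rho+\eta)s)\log s$ and $\ell\Delta\le2$. Now apply Lemma 6 with $\Delta^\circ\ge0$ and $s\Delta=L\Delta-\ell\Delta$. ∎

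Lemma 6 charges only the symbols in the gaps. The other symbols pay for the first term of (7), which is why the two terms add.

**Lemma 7 (Cost of confinement).** Consider a sequence of zero-error DMs with $m\to\infty$, $\Delta=O(m^{-2})$ and $\rho=o(1/m)$. For every $0<\varepsilon<1/2$ there is a $T$ such that the following holds for large $m$. Cut time into consecutive *cells* of length $M=\lceil Tm^2\rceil$, and let $\mathcal E$ be a union of cells with lower density at least $1-\varepsilon$. Then the symbols in $\mathcal E\cap(0,N]$ have divergence at least $(1-2\varepsilon)\lambda N/m^2-o(N)$ from the target as $N\to\infty$.

*Proof.* Let $X_t=\iota(A^t)-tR$. We show that $X$ has little drift and rarely falls by much more than $mH$. This confines it to a strip on most cells.

We have $\lfloor(N-d)R\rfloor\le\mathbb H(A^N)\le NR+\mathbb H(A^N|B^N)$. By (1), all limit points of $\mathbb EX_N/N$ lie in $[0,\Delta+\rho]$, and $\Delta+\rho=o(1/m)$. Convexity and Pinsker's inequality give $|\mathbb E\,\iota(A^N)/N-H|=O(\sqrt{D_N/N})$. Hence $R=H+O(1/m)$.

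Next, for $t'>t\ge d$ and every string $a$,
$$\Pr(A_{(t,t']}=a)\le2^{1-(t'-t-m)R}.$$
If $m=d$, this holds because $B_{(t,t'-d]}$ is independent of $A^t$ and determined by $A^{t'}$. If $m=w$, it holds because $A_{(t,t']}$ alone determines packets $t+w-d,\dots,t'-d$. Put $y=mR+\sqrt m$. Counting strings of small self-information gives
$$\Pr(X_{t'}-X_t\le-y)\le2^{1-\sqrt m}.\tag{21}$$

Fix $\alpha>0$. Call a cell *narrow* if the maximum and minimum of $X$ on it, including its starting point, differ by at most $(H+2\alpha)m$. Fix $K$ and form groups of $K$ consecutive cells. Call a group *regular* if $X$ never falls by $y$ or more within it. By (21), a group starting after time $d$ is irregular with probability $O(m^42^{-\sqrt m})$.

In a regular group, the running maximum of $X$, taken from the start of the group, rises by at most $y$ plus the total increment of $X$. Irregular groups contribute $o(1)$ to the expectations, since the steps of $X$ are bounded. The expected rise, averaged over groups in the long run, is therefore at most
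$$y+KM(\Delta+\rho)+o(1)\le2Hm.$$
A cell of a regular group is narrow unless the running maximum rises by more than $\alpha m$ on it. So the long-run expected fraction of cells that are not narrow is at most $2H/(\alpha K)+o(1)$. Since $K$ is arbitrary, this fraction tends to zero as $m\to\infty$.

Let $p$ be the probability under $P$ that a cell is narrow. Along any subsequence with $m(H-R)\to\mu$, the rescaled walk converges under $P$ to $\mathsf W$ with drift $\mu$. On paths of range at most $z=H+2\alpha$, the Cameron–Martin density of this drift is at most $e^{|\mu|z/V}$, independently of $T$. The possible values of $\mu$ are bounded. Hence (3) gives $\log(1/p)\ge(1-\varepsilon/2)\lambda T$, if first $\alpha$ is small, then $T$ is large, and then $m$ is large.

By data processing, each cell has divergence at least $\Pr(\text{narrow})\log(1/p)-1$. Divergence from a product distribution is superadditive. The cells in $\mathcal E\cap(0,N]$ thus contribute at least
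$$\frac NM\Big((1-\varepsilon-o(1))(1-\varepsilon/2)\lambda T-1\Big)-o(N).$$
For $\lambda T\ge2/\varepsilon$ and large $m$, this proves the claim. ∎

*Proof of the lower bound in Theorem 1.* It suffices to consider a sequence of zero-error DMs with $s\Delta\le F$. Fix a small $\varepsilon>0$ and take $\ell=\lceil\varepsilon s/2\rceil$, so that $s\le L\le(1+\varepsilon)s$ for large $s$. Then $b=O(F(1+\rho s))$. Since $F\to\infty$, Lemma 6 gives
$$L\Delta\ge L\Delta^\circ+F_2-O(\log F).$$

Passing to a subsequence, we have either $F_1=o(F)$ or $F=O(F_1)$. In the first case, $L\Delta\ge(1-o(1))F$ already.

In the second case $F_1\to\infty$, so $m^2=o(s)$, $\rho=o(1/m)$ and $\Delta=O(m^{-2})$. The cells that meet no gap have lower density at least $1-(\ell+2M)/L\ge1-\varepsilon$. Lemma 7 then gives $L\Delta^\circ\ge(1-2\varepsilon)F_1$.

In both cases $(1+\varepsilon)s\Delta\ge(1-2\varepsilon-o(1))F$. Letting $\varepsilon\to0$ completes the proof. ∎

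The same tools give the trade-off asked for in [4] in the range of low randomness.

**Corollary 1.** Let $0\le r=o(\sqrt n)$. Among zero-error, possibly one-to-many block DMs with output length $n$, uniform input $B$ and $\mathbb H(A^n|B)\le r$, the least divergence is
$$(1+o(1))\log\frac{\sqrt n}{1+r}.$$

*Proof.* Let the input have $k$ bits and let the divergence be $D$. Since $A^n$ determines $B$,
$$\iota(A^n)-k=\log\frac{\Pr(A^n)}{P(A^n)}-\log\Pr(A^n|B).$$
By Lemma 1, $\mathbb E|\iota(A^n)-k|\le b:=D+r+2$. The variational inequality and (2) give $D\ge\log(\sqrt n/(8C_1b))$, which implies the lower bound.

For the upper bound, apply Lemma 4 with length $n-1$, $h=\lfloor n^{2/3}\rfloor$, $n_1=0$ and $\rho=r/n$. Prepend a flag symbol, and send the input uncoded whenever the dematcher would err. This is possible because $\delta>0$. It changes the divergence by $O(1)$ and the conditional entropy by $o(1)$, and it keeps a deterministic code deterministic. ∎

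## VI. Conclusion and Outlook

For non-uniform memoryless targets on finite alphabets, we found the leading-order divergence of fixed-rate, zero-error DMs as a function of latency, dematcher window and a small randomness rate. The $\frac12\log$ law of [4] does not depend on blocks: it holds with $d+w$ in place of the block length. It arises from bounding both quantities, and an inverse-square law takes over once either one is sufficiently relaxed.

Three questions remain open. The first is whether the hashing stage can be replaced by an efficient algorithm with the same constant $\lambda$. The second is whether time-invariant dematchers attain (7), or whether doing without a shared clock has a cost of its own. The third concerns randomness rates of order $1/\min(m,\sqrt s)$ and above, which Theorem 1 excludes and which are the relevant range for stealth.
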